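# A CENTERED NEWTON METHOD WITH ABSOLUTE CONVERGENCE CONSTANTS FOR HOLOMORPHIC SELF-MAPS OF THE POLYDISC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a holomorphic self-map of a polydisc or, more generally, of the open unit ball of a complex space $C(K)$. We study Newton's method for $x=\Phi(x)$, with each step taken in Möbius coordinates centered at the current iterate. Every such $\Phi$ is shown to satisfy a pointwise form of center regular smoothness. This gives a semilocal convergence theorem with no Lipschitz constant: it suffices that a number computed from $\Phi(x_0)$ and $\Phi'(x_0)$ be at most $1/20$. If $\sup\|\Phi\|\le\theta<1$, the method with a fixed continuation schedule reaches the error $10^{-2^j}$ from the origin in $\lceil 15\ln\frac{1+\theta}{1-\theta}\rceil+j$ steps. Among dimension-free bounds for deterministic methods using values and first derivatives, this is optimal up to a constant factor as $\theta\to1$.

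The examples treat the vector Dyson equation, Chandrasekhar's equation for every complex albedo outside $[1,\infty)$, and matrix scaling.

**MSC 2020.** 65J15, 47H10, 46G20, 65H20, 65Y20.

**Keywords.** Newton's method, regular smoothness, holomorphic map, Schwarz–Pick lemma, semilocal convergence, global convergence, radiative transfer.

## 1. INTRODUCTION

The subject of this paper is the computation of a solution $x^*$ of

$$x=\Phi(x),\tag{1}$$

where $\Phi:B\to B$ is holomorphic and $B$ is the open unit ball of $X=C(K)$. Here $X$ consists of the continuous complex functions on a compact Hausdorff space $K$, with the maximum norm. For finite $K$, the ball $B$ is a polydisc. Products, quotients, absolute values and inequalities of functions are understood pointwise.

Many equations have this form, directly or after a Cayley transform. Among them are Chandrasekhar's equation of radiative transfer [6], the vector Dyson equation of random matrix theory [2], and the equations for generating functions of branching processes. If $\sup\|\Phi\|\le\theta<1$, successive substitution converges by the Earle–Hamilton theorem [9]. It can be slow: for $\Phi(x)=\theta(1,x_1,\dots,x_{d-1})$, the error after $n<d$ steps from the origin is $\theta^{n+1}$. The cases of most interest are often nearly critical, and then $I-\Phi'(x^*)$ may be nearly singular.

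Newton's method for $F=I-\Phi$ reads

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n).\tag{2}$$

Kantorovich's theorem [14] and Smale's point estimates [21] guarantee its convergence when the first step is small in relation to $F'(x_0)^{-1}$ times the higher derivatives. Bounds for continuation methods likewise involve condition numbers along the path [20].

Galperin and Waksman [11] refined the Lipschitz hypothesis to *regular smoothness*, under which the derivative varies more slowly where its norm is large. For an operator $\Phi$, the infinitesimal form of their condition is

$$\|\Phi''(x)\|\le w'\big(w^{-1}(\|\Phi'(x)\|-\underline h)\big),\tag{3}$$

with $w$ concave and increasing and $\underline h\ge0$ a constant. Argyros [3] combined regular smoothness with a version centered at the starting point. One of his applications enlarges the admissible range of the albedo in an equation of Chandrasekhar type.

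Our starting point is that a holomorphic self-map of the unit disc $\mathbb D$ with $\Phi(0)=0$ satisfies

$$|\Phi''(0)|\le2\big(1-|\Phi'(0)|^2\big);\tag{4}$$

see Beardon [4] for an invariant form. This is (3) at the center, with $w(t)=\tanh 2t$ and $\underline h=0$. Thus, whenever $1-\Phi'(0)$ is small, the nonlinearity is comparably small. In two variables the norm version of (4) already fails, as $(x_1,x_2^2)$ shows. We prove a substitute that holds in every dimension (Lemma 3).

To use it at every step, we move the current iterate to the center. For $x\in B$, let

$$M_x(k)=\frac{x+k}{1+\bar xk},\qquad \Phi_x=M_{-x}\circ\Phi\circ M_x .$$

The map $M_x$ is an automorphism of $B$ with inverse $M_{-x}$. The value $b=\Phi_x(0)$ and the derivative $A=\Phi_x'(0)$ are

$$b=\frac{\Phi(x)-x}{1-\bar x\Phi(x)},\qquad Ak=\frac{1-|x|^2}{(1-\bar x\Phi(x))^2}\,\Phi'(x)\big((1-|x|^2)k\big).\tag{5}$$

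With $b_n,A_n$ computed at $x=x_n$, the *centered Newton method* is

$$(I-A_n)h_n=b_n,\qquad x_{n+1}=M_{x_n}(h_n).\tag{6}$$

Apart from pointwise operations, a step of (6) costs the same as a step of (2). We prove the following.

- Method (6) converges quadratically to the only solution of (1) in $B$ if the modulus $|A_0|$ has spectral radius below one and $\|(I-|A_0|)^{-1}|b_0|\|\le1/20$ (Theorem 4). For method (2) in fixed half-plane coordinates, no positive threshold suffices (Remark 5).
- The solution of a holomorphic family of equations can be followed with one linear solve per parameter step of fixed hyperbolic length (Theorem 6).
- If $\sup\|\Phi\|\le\theta<1$, accuracy $\varepsilon$ is reached from the origin in $O(1+\log\frac1{1-\theta}+\log\log\frac1\varepsilon)$ steps, with an absolute constant (Theorem 7). In high dimension, deterministic methods using $\Phi$ and $\Phi'$ need this order of evaluations (Proposition 8).

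Newton steps in moving coordinates are standard on manifolds [1], and majorizing by a positive operator goes back to Kantorovich. The closest analogue of our results is the theory of self-concordance [19]. There too a single local quantity certifies convergence, but the path-following bound contains the square root of a barrier parameter, which grows with the dimension. For real probabilistic polynomial systems, [10] bounds the number of Newton steps in terms of the encoding size. For scalar equations of free probability, [7] chains Kantorovich basins along a path. In contrast with Theorem 7, derivatives do not improve on the worst-case rate of successive substitution for general smooth contractions [13].

Throughout, we count evaluations and exactly solved linear equations. Rounding errors are not considered.

## 2. SEMILOCAL AND GLOBAL CONVERGENCE ANALYSIS OF METHOD (6)

Let $\rho(x,y)=\|M_{-x}(y)\|$ be the pseudohyperbolic distance on $B$. It is a metric, it is invariant under the maps $M_x$, and $\|x-y\|\le2\rho(x,y)$.

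For a bounded operator $A$ on $X$, write $(Ak)(s)=\int k\,d\mu_s$ with complex Radon measures $\mu_s$. Its *modulus* is

$$(|A|f)(s)=\int f\,d|\mu_s|.$$

For a matrix, this is the matrix of absolute values. In general, $s\mapsto|\mu_s|(U)$ is lower semicontinuous for open $U$. By a monotone class argument, $|A|$ is a positive operator on the bounded Borel functions with the supremum norm. Its norm is $\|A\|$, and $|Ak|\le|A||k|$.

**Definition 1.** *Let $\Phi:B\to B$ be holomorphic, let $x\in B$, and let $b,A$ be given by (5). If the spectral radius of $|A|$ is less than one, set*

$$\alpha(\Phi,x)=\big\|(I-|A|)^{-1}|b|\big\|.$$

*Otherwise set $\alpha(\Phi,x)=\infty$.*

Cauchy's estimate gives $\|A\|\le1$. If $\alpha=\alpha(\Phi,x)$ is finite, the Neumann series shows that $I-A$ is invertible and that $\|b\|\le\alpha$ and $\|(I-A)^{-1}b\|\le\alpha$.

Suppose the chart $M_x$ is replaced by $k\mapsto M_x(\omega k)$, where $\omega\in X$ and $|\omega|=1$. Then $b$ and $A$ become $\bar\omega b$ and $\bar\omega A\omega$, so $|b|$, $|A|$ and the next iterate do not change. A direct calculation gives

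$$M_x(M_h(k))=M_{M_x(h)}(\omega k),\qquad \omega=\frac{1+x\bar h}{1+\bar xh}.\tag{7}$$

In analyzing one step we may therefore replace $\Phi$ by $\Phi_x$ and assume $x=0$.

We need a classical coefficient estimate. The averaging argument in its proof is due to F. Wiener; see [5].

**Lemma 2.** *If $f(t)=\sum c_nt^n$ maps $\mathbb D$ into $\mathbb D$, then $|c_j|\le1-|c_1|^2+|c_0|$ for all $j\ge2$.*

*Proof.* Let $j\ge3$. The average of $\bar\zeta f(\zeta t)$ over the $(j-1)$-th roots of unity $\zeta$ equals $t\,g(t^{j-1})$, where $g(\tau)=c_1+c_j\tau+\cdots$. Schwarz's lemma gives $|g|\le1$, and the Schwarz–Pick lemma gives $|c_j|\le1-|c_1|^2$.

For $j=2$, write $f=(c_0+tg)/(1+\bar c_0tg)$, where $g=g_0+g_1t+\cdots$ and $|g|\le1$. Then

$$c_1=(1-|c_0|^2)g_0,\qquad c_2=(1-|c_0|^2)(g_1-\bar c_0g_0^2).$$

Hence $|c_2|\le1-|g_0|^2+|c_0|\le1-|c_1|^2+|c_0|$. □

The next lemma is the pointwise form of center regular smoothness.

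**Lemma 3.** *Let $\Phi:B\to B$ be holomorphic. Put $b=\Phi(0)$, $A=\Phi'(0)$, $P=|A|$, and*

$$q(k)=P|k|^2-|Ak|^2,\qquad \gamma=1-P1+|b|.$$

*Then $R(k)=\Phi(k)-b-Ak$ satisfies*

$$|R(k)|\le\frac{q(k)+\gamma\|k\|^2}{1-\|k\|}\qquad(k\in B).\tag{8}$$

Since $P1\le1$, we have $\gamma\ge0$, and $k\mapsto q(k)(s)$ is a nonnegative Hermitian form for each $s$.

*Proof.* Write $R=\sum_{j\ge2}R_j$ with $R_j$ homogeneous of degree $j$. Fix $s\in K$, $j\ge2$ and $k,g\in B$. The curve

$$\zeta(t)=t\,M_k(t^{j-1}g)=tk+t^j(1-|k|^2)g+O(t^{j+1})$$

maps $\mathbb D$ holomorphically into $B$. The function $f(t)=\Phi(\zeta(t))(s)$ has the coefficients

$$c_0=b(s),\qquad c_1=(Ak)(s),\qquad c_j=R_j(k)(s)+A\big((1-|k|^2)g\big)(s).$$

Apply Lemma 2 and take the supremum over $g\in B$. Since the phase of $g$ is arbitrary, we get

$$|R_j(k)|+P(1-|k|^2)\le1-|Ak|^2+|b|.$$

This says $|R_j(k)|\le q(k)+\gamma$, and by continuity it also holds for $\|k\|=1$. Homogeneity gives

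$$|R_j(k)|\le\|k\|^{j-2}\big(q(k)+\gamma\|k\|^2\big)$$

for all $k$. Summing over $j$ proves (8). □

The operator $(I-P)^{-1}$ can have an arbitrarily large norm. However, when $k$ is the Newton correction, it maps the right side of (8) to a function of size $O(\alpha^2)$. This is the basis of the semilocal theorem.

**Theorem 4.** *Let $\Phi:B\to B$ be holomorphic, and let $x_0\in B$ satisfy*

$$\alpha(\Phi,x_0)\le\tfrac1{20}.\tag{9}$$

*Then the sequence (6) is well defined and converges to a solution $x^*\in B$ of (1). With $\alpha_n=\alpha(\Phi,x_n)$, for all $n\ge0$,*

$$\alpha_{n+1}\le6\alpha_n^2,\tag{10}$$

$$\rho(x_n,x^*)\le\tfrac{10}7\alpha_n\le\tfrac14(6\alpha_0)^{2^n}.\tag{11}$$

*The solution is unique in all of $B$, and $\Phi'(x^*)$ has spectral radius less than one.*

*Proof.* We first analyze one step from $x=0$, with $\alpha=\alpha(\Phi,0)\le1/20$ and the notation of Lemma 3. If $\alpha=0$, the iterate does not move, so assume $\alpha>0$. For bounded Borel $f\ge0$, put

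$$[f]=\|(I-P)^{-1}f\|.$$

This quantity is monotone, subadditive and positively homogeneous. Since $[1-P1]=1$ and $[\,|b|\,]=\alpha$,

$$[\gamma]\le1+\alpha.\tag{12}$$

*Step 1: two energy inequalities.* These are discrete forms of the energy inequality for bounded potentials [16].

Let $u=(I-P)^{-1}|b|$ and $h=(I-A)^{-1}b$. Then $|h|\le u\le\alpha$ and $|Ah|\le Pu\le\alpha$. Since $h-Ah=b$, it follows that $|h|^2-|Ah|^2\le2\alpha|b|$. Hence

$$q(h)\le2\alpha|b|-(I-P)|h|^2=(I-P)(2\alpha u-|h|^2).$$

Applying the positive operator $(I-P)^{-1}$ gives

$$[q(h)]\le2\alpha^2.\tag{13}$$

Call a bounded Borel function $v\ge0$ *excessive* if $Pv\le v$. If also $v\le1$, then $v^2-(Pv)^2\le2(v-Pv)$, so

$$0\le P(v^2)-(Pv)^2\le(I-P)(2v-v^2).$$

As $2v-v^2\le1$, we obtain

$$[P(v^2)-(Pv)^2]\le1.\tag{14}$$

*Step 2: the new residual.* The new iterate is $h$, and $\Phi(h)-h=R(h)$. Let $b_+,A_+$ be the quantities (5) at $h$. Then $b_+=R(h)/(1-\bar h\Phi(h))$, and the denominator has modulus at least $1-\alpha$. By (8), (12) and (13),

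$$[\,|b_+|\,]\le\frac{(3+\alpha)\alpha^2}{(1-\alpha)^2}\le3.38\,\alpha^2.\tag{15}$$

*Step 3: the new derivative.* Put $m=1-|h|^2$. From (5) and the identity $1+\bar hb_+=m/(1-\bar h\Phi(h))$, we have

$$|A_+|f=m^{-1}Q(mf),\qquad\text{where } Q=|1+\bar hb_+|^2\,|\Phi'(h)|.\tag{16}$$

We claim that for every excessive $v$ there is a bounded Borel function $g\ge0$ with

$$Qv\le Pv+g,\qquad [g]\le8.02\,\alpha\|v\|.\tag{17}$$

By homogeneity, assume $\|v\|=1$. For $k\in X$ with $\|k\|\le1$, Cauchy's formula gives

$$R'(h)k=\frac1{2\pi\alpha}\int_0^{2\pi}R(h+\alpha e^{it}k)\,e^{-it}\,dt.$$

Here $\|h+\alpha e^{it}k\|\le2\alpha$, and the mean of $q(h+\alpha e^{it}k)$ over $t$ is $q(h)+\alpha^2q(k)$. With $\lambda=\alpha/(1-2\alpha)$, estimate (8) yields

$$|\Phi'(h)k|\le|Ak|-\lambda|Ak|^2+\lambda P|k|^2+\lambda\big(\alpha^{-2}q(h)+4\gamma\big).\tag{18}$$

At a fixed $s\in K$, the function $k$ enters (18) only through integrals against finitely many Radon measures. By Lusin's theorem, (18) therefore holds at $s$ for all Borel $k$ with $|k|\le1$. Choose $k$ with $|k|=v$, and with the phase that makes the left side equal to $(|\Phi'(h)|v)(s)$. We have $|Ak|\le Pv\le1$, and $t-\lambda t^2$ increases on $[0,1]$. Hence

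$$|\Phi'(h)|v\le Pv+g_1,\qquad g_1=\lambda\big(P(v^2)-(Pv)^2+\alpha^{-2}q(h)+4\gamma\big).$$

By (12)–(14), $[g_1]\le\lambda(7+4\alpha)\le8\alpha$.

Cauchy's estimate gives $\|\Phi'(h)\|\le1/(1-\alpha)$, and $|1+\bar hb_+|^2\le1+(2+\alpha)\alpha|b_+|$. Therefore

$$Qv\le|\Phi'(h)|v+\frac{(2+\alpha)\alpha}{1-\alpha}|b_+|\le Pv+g_1+\tfrac19|b_+|.$$

By (15), $\frac19[\,|b_+|\,]\le0.02\,\alpha$. This proves (17).

*Step 4: the new inverse.* Let $f_0\ge0$ be bounded and Borel. Given $f_j\ge0$, the function $v_j=(I-P)^{-1}f_j$ is excessive. Let $f_{j+1}$ be the function that (17) provides for $v_j$. Then $0\le f_j\le v_j$ and $\|v_j\|\le(8.02\,\alpha)^j[f_0]$. The sum $V=\sum_jv_j$ converges uniformly, and

$$QV\le\sum_{j\ge0}(v_j-f_j+f_{j+1})=V-f_0.$$

Iterating this inequality gives $\sum_iQ^if_0\le V$. By (16),

$$\Big\|\sum_{i\ge0}|A_+|^if_0\Big\|\le\frac{[f_0]}{(1-\alpha^2)(1-8.02\,\alpha)}\le\frac{[f_0]}{1-8.1\,\alpha}.\tag{19}$$

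Take $f_0=1$. The functions $|A_+|^i1$ decrease with $i$, so $(i+1)\,\||A_+|^i\|$ is at most the right side of (19). Thus $|A_+|$ has spectral radius less than one. Now take $f_0=|b_+|$. By (15),

$$\alpha(\Phi,h)\le\frac{3.38}{0.595}\,\alpha^2\le6\alpha^2 .$$

*Step 5: convergence and uniqueness.* By (7) and induction, (10) holds for all $n$, and $\alpha_{n+1}\le0.3\,\alpha_n$. Since $\rho(x_n,x_{n+1})=\|h_n\|\le\alpha_n$, the points $M_{-x_0}(x_n)$ form a Cauchy sequence in the closed ball of radius $1/14$. Hence $x_n\to x^*\in B$, and (11) follows by summation. Since $\rho(x_n,\Phi(x_n))=\|b_n\|\to0$, the limit solves (1).

By (19) and $\sum\alpha_n<\infty$, the numbers $\|(I-|A_n|)^{-1}1\|$ are bounded by some $C$. As in Step 4, $\|A_n^i\|\le C/(i+1)$. Letting $n\to\infty$, we see that $\Phi_{x^*}'(0)$ has spectral radius less than one. So does the similar operator $\Phi'(x^*)$.

The iterates of $\Phi_{x^*}$ therefore tend to zero near the origin. Apply Vitali's theorem on each complex line through the origin, after evaluation at a point $s\in K$. It shows that the iterates of every $k\in B$ tend to zero pointwise on $K$. Hence $\Phi_{x^*}$ has no fixed point other than $0$. □

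**Remark 5.** (a) The Cayley transform carries these results to $\Pi=\{y\in X:\operatorname{Re}y>0\}$. A chart centered at $y$ is $k\mapsto(y+\bar yk)/(1-k)$, and (5) becomes

$$b=\frac{\Phi(y)-y}{\Phi(y)+\bar y},\qquad Ak=\frac{4\operatorname{Re}y}{(\Phi(y)+\bar y)^2}\,\Phi'(y)(k\operatorname{Re}y).\tag{20}$$

(b) The centering cannot simply be omitted. On $\Pi\subset\mathbb C^2$, let $\Phi(y)=(p_1+1/y_2,\;p_2+1/y_1)$. For small $\varepsilon>0$, put

$$t=1+\varepsilon,\quad r=1+\tfrac12\varepsilon^2,\quad p_1=\frac{(rt-1)^2}{r^2t},\quad p_2=\frac{(t-r)^2}{r^2t}.$$

Each of $p_1$, $p_2$ and $r-1/r$ equals $\varepsilon^2+O(\varepsilon^3)$. At $y=(r,r)$, formula (20) gives $\|b\|=O(\varepsilon^3)$ and $\|A\|=1-\varepsilon^2+O(\varepsilon^3)$. Thus $\alpha=O(\varepsilon)$.

Method (2) sends $(r,r)$ to $(t,1/t)$. There $\det(I-\Phi')=1-(y_1y_2)^{-2}=0$, so its second step is undefined.

We now let the equation depend on a parameter. Let $\Phi:B\times\mathbb D\to B$ be holomorphic, and let $z_0,z_1,\ldots\in\mathbb D$. Given $x_n$, expand

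$$M_{-x_n}\big(\Phi(M_{x_n}(k),M_{z_n}(\tau))\big)=b_n+A_nk+e_n\tau+\cdots,$$

and define

$$\tau_n=M_{-z_n}(z_{n+1}),\qquad(I-A_n)h_n=b_n+e_n\tau_n,\qquad x_{n+1}=M_{x_n}(h_n).\tag{21}$$

When $z_{n+1}=z_n$, this is a step of (6).

**Theorem 6.** *Suppose that $\alpha(\Phi(\cdot,z_0),x_0)\le1/60$ and that $\rho(z_n,z_{n+1})\le1/30$ for all $n$. Then the sequence (21) is well defined, and*

$$\alpha(\Phi(\cdot,z_n),x_n)\le\tfrac1{60}\qquad(n\ge0).$$

*If $z_n=z$ for all $n\ge N$, then $\Phi(\cdot,z)$ has a unique fixed point $x^*\in B$, and*

$$\rho(x_{N+j},x^*)\le\tfrac14\,10^{-2^j}\qquad(j\ge0).\tag{22}$$

*Proof.* Write $\alpha_n=\alpha(\Phi(\cdot,z_n),x_n)$, and suppose $\alpha_n\le1/60$. The product $B\times\mathbb D$ is the unit ball of $C(K')$, where $K'$ is $K$ with one isolated point added. Consider its self-map

$$\widehat\Phi(x,z)=(\Phi(x,z),\,z_{n+1}).$$

At $(x_n,z_n)$, its quantities (5) are $\widehat b=(b_n,\tau_n)$ and $\widehat A(k,\tau)=(A_nk+e_n\tau,\,0)$. The operator $|\widehat A|$ is block triangular and has spectral radius less than one. From $\|\widehat A\|\le1$ we get $|e_n|\le1-|A_n|1$, so $(I-|A_n|)^{-1}|e_n|\le1$. Therefore

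$$(I-|\widehat A|)^{-1}|\widehat b|=\Big((I-|A_n|)^{-1}\big(|b_n|+|\tau_n||e_n|\big),\ |\tau_n|\Big)$$

has norm at most $\alpha_n+|\tau_n|\le1/20$.

One step of (6) for $\widehat\Phi$ leads exactly to $(x_{n+1},z_{n+1})$. There the last component of the residual vanishes, so $\alpha(\widehat\Phi,(x_{n+1},z_{n+1}))=\alpha_{n+1}$. By (10), $\alpha_{n+1}\le6/400<1/60$. This completes the induction. Theorem 4, applied at $x_N$, gives (22). □

For a single equation, no starting approximation is needed.

**Theorem 7.** *Let $\Phi:B\to B$ be holomorphic.*

*(a) Suppose $\sup\|\Phi\|\le\theta$, where $0<\theta<1$. Apply (21) to the family $z\Phi(x)/\theta$, with $x_0=0$ and $z_n=\min\{\theta,\tanh(n/30)\}$. Let*

$$N=\Big\lceil15\ln\frac{1+\theta}{1-\theta}\Big\rceil .$$

*Then, for all $j\ge0$,*

$$\|x_{N+j}-x^*\|\le\tfrac12\,10^{-2^j},\qquad\|x_{N+j}-\Phi(x_{N+j})\|\le\tfrac13\,10^{-2^j}.$$

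*(b) Let $0<\varepsilon\le1/10$. With no further assumption on $\Phi$, the procedure in (a), applied to $(1-\varepsilon/2)\Phi$ with $\theta=1-\varepsilon/2$, gives a point $x\in B$ with $\|x-\Phi(x)\|\le\varepsilon$ in at most*

$$\lceil15\ln(4/\varepsilon)\rceil+\lceil\log_2\log_{10}(1/\varepsilon)\rceil$$

*steps.*

*Each step uses one value of $\Phi$, one value of $\Phi'$ and one linear solve.*

*Proof.* (a) At $z_0=0$ the map is identically zero, so $\alpha_0=0$. Also $\rho(z_n,z_{n+1})\le\tanh(1/30)<1/30$, and $z_n=\theta$ for $n\ge N$. The first estimate follows from (22). The second follows from (10) and $\|x_n-\Phi(x_n)\|\le2\|b_n\|\le2\alpha_n$ for $n\ge N$. The derivative of the family in $z$ is $\Phi(x)/\theta$, so it needs no extra evaluation.

(b) Take $j=\lceil\log_2\log_{10}(1/\varepsilon)\rceil$ in (a). The residual for $\Phi$ is then at most $\varepsilon/3+\varepsilon/2$. □

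We next compare Theorem 7 with all other methods, using the resisting oracle technique of [18]. A *method with $n$ evaluations* chooses points $x^1,\dots,x^n\in B$ one after another, learns $\Phi(x^i)$ and $\Phi'(x^i)$, and returns $x^{n+1}\in B$. Each choice is an arbitrary deterministic function of the earlier answers.

**Proposition 8.** *Let $0<\theta<1$, and let $B$ be the polydisc of dimension $(n+1)(n+2)$. For every method with $n$ evaluations there is a quadratic polynomial map $\Phi$, with $\sup_B\|\Phi\|\le\theta$, such that*

$$\|x^{n+1}-x^*\|\ge\theta^{2^{n+1}-1},\qquad\|x^{n+1}-\Phi(x^{n+1})\|\ge2^{-n-1}\theta^{2^{n+1}-1}.$$

*Proof.* Divide the coordinates into $n+1$ blocks of size $n+2$. When $x^i$ is announced, choose a functional $\ell_i$ of norm one that depends only on block $i$ and vanishes at $x^1,\dots,x^i$. This is possible because $i<n+2$. Choose $v_i$ supported in that block, with $\|v_i\|=\ell_i(v_i)=1$. The final map is

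$$\Phi(x)=\theta\Big(v_1+\sum_{j=1}^n\ell_j(x)^2v_{j+1}\Big).$$

Its norm on $B$ is at most $\theta$, since the blocks are disjoint. The terms with $j\ge i$ vanish at $x^i$, together with their derivatives. Hence the $i$-th answer involves only objects already chosen, and all answers agree with the final map.

The fixed point satisfies $\ell_j(x^*)=\theta^{2^j-1}$, while $\ell_{n+1}(x^{n+1})=0$. This proves the first bound.

Let $r$ be the norm of the residual at $x^{n+1}$, and put $d_j=|\ell_j(x^{n+1}-x^*)|$. Then $d_1\le r$ and $d_{j+1}\le2d_j+r$. Thus $d_{n+1}\le2^{n+1}r$, which proves the second bound. □

**Remark 9.** (a) For $\theta\ge1/2$ we have $\ln(1/\theta)\le2(1-\theta)$. A method that guarantees the error $\varepsilon\le1/10$ in every dimension therefore needs at least

$$\log_2\frac1{1-\theta}+\log_2\ln\frac1\varepsilon-2$$

evaluations. Theorem 7(a) attains the first term up to an absolute factor, and the second with the same coefficient. Letting $\theta\to1$ in Proposition 8 shows that the order $\log(1/\varepsilon)$ in Theorem 7(b) is also optimal. The constants $1/20$ and $15$ are not claimed to be sharp.

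(b) The proofs use the commutativity of $C(K)$. They do not cover balls of matrices, and hence do not cover the matrix Dyson equation.

Three applications conclude the paper.

**Example 10** (the vector Dyson equation). Let $S$ be any positive linear operator on $X$, let $a\in X$ be real, and let $\operatorname{Re}p>0$. Consider

$$y=p-ia+S(1/y),\qquad y\in\Pi.\tag{23}$$

With $m=i/y$ and $z=ip$, this is the equation $-1/m=z+a+Sm$ studied in [2]. Fixed point iteration converges [12], but its contraction estimates degenerate as $\operatorname{Im}z=\operatorname{Re}p\to0$.

The right side of (23) is holomorphic in $(y,p)$ and takes values in $\Pi$. Let $N$ be the least nonnegative integer with

$$N\ge15\ln\frac{6\|S\|^{1/2}}{\operatorname{Re}p}.\tag{24}$$

Use (21), in the charts of Remark 5(a), with

$$p_n=e^{\max(N-n,0)/15}\operatorname{Re}p+i\operatorname{Im}p,\qquad y_0=p_0-ia.$$

Consecutive parameters have pseudohyperbolic distance at most $\tanh(1/30)$. With $\sigma=\operatorname{Re}p_0\ge6\|S\|^{1/2}$, formula (20) gives

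$$\|b_0\|\le\frac{\|S\|}{2\sigma^2}\le\frac1{72},\qquad\|A_0\|\le\frac{\|S\|}{\sigma^2}\le\frac1{36}.$$

Hence $\alpha_0\le1/70$, and Theorem 6 applies.

Two points $y,y'\in\Pi$ at pseudohyperbolic distance $\rho$ satisfy $|y-y'|\le\frac{2\rho}{1-\rho}\operatorname{Re}y$. So (22) gives

$$|y_{N+j}-y^*|\le10^{-2^j}\min\{\operatorname{Re}y_{N+j},\operatorname{Re}y^*\}.\tag{25}$$

No symmetry, irreducibility or lower bound on $S$ is needed, and the estimate is uniform in $\operatorname{Re}z$. By the last assertion of Theorem 4 and the implicit function theorem, $y^*$ is holomorphic in $p$.

**Example 11** (Chandrasekhar's equation). On $C[0,1]$, define the positive operators

$$(Lf)(s)=\frac12\int_0^1\frac{s\,f(t)}{s+t}\,dt,\qquad(Tf)(s)=\frac12\int_0^1\frac{t\,f(t)}{s+t}\,dt.$$

Both have norm at most $1/2$. The $H$-equation with albedo $c$ is

$$H=1+c\,H\cdot LH.\tag{26}$$

For $0\le c\le1$, its solution by the ordinary Newton method is classical [15]. The solution that equals $1$ at $c=0$ continues analytically to $\mathbb C\setminus[1,\infty)$ [17].

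Let $c\ne0$ lie in this cut plane, and put $D=\operatorname{dist}(c,[1,\infty))$. We show that *the procedure of Example 10, started from a constant function, computes this branch with uniform relative error $10^{-2^j}$ in at most*

$$\Big\lceil15\ln\frac{12(1+|c|)^2}{D}\Big\rceil+j\tag{27}$$

*steps.*

Take $a=0$ in (23) and put $H=1/(\kappa y^*)$. With principal square roots, there are two choices, and in both $\operatorname{Re}p>0$:

- (i) for $c\notin[0,\infty)$, take $S=L$, $\kappa=\sqrt{-c}$ and $p=1/\kappa$;
- (ii) for $c\notin(-\infty,0]\cup[1,\infty)$, take $S=T$, $\kappa=\sqrt c$ and $p=\sqrt{1-c}/\kappa$.

In each case $H$ is holomorphic in $c$. Since $\|y^*-p\|\le\|S\|/\operatorname{Re}p$, we have $H\to1$ uniformly as $c\to0$ along the imaginary axis.

In case (i), equation (23) reads $1/H=1-cLH$, which is (26). In case (ii), it is the alternative form [6]

$$1/H=\sqrt{1-c}+c\,TH.$$

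Multiply by $H$ and integrate. By symmetrization, $\int H\cdot TH=\frac14(\int H)^2$. With $J=\frac c2\int H$, we obtain $(J+\sqrt{1-c})^2=1$. The parameter domain is connected, so the limit $c\to0$ shows that $J+\sqrt{1-c}=1$ throughout. Since $c\,TH=J-cLH$, we again obtain (26).

Near $(H,c)=(1,0)$, the solution of (26) is unique by the implicit function theorem. By the identity theorem, both choices give the required branch.

Write $c=\xi+i\eta$. Use (i) when $\xi\le0$ and (ii) when $\xi>0$. In view of (24) and (25), the bound (27) follows from

$$\operatorname{Re}p\ge\frac{D}{2\sqrt2\,(1+|c|)^2}.\tag{28}$$

To verify (28), note that $D\le|1-c|\le1+|c|$, and consider three cases.

- If $\xi\le0$, then $\operatorname{Re}p\ge(2|c|)^{-1/2}\ge1/(1+|c|)$.
- If $|c|^2\le\xi$, then $\operatorname{Re}(p^2)\ge0$, $|c|\le1$ and $|1-c|\le1$. Hence $\operatorname{Re}p\ge|p|/\sqrt2\ge D/\sqrt2$.
- Otherwise $\xi>0$ and $\eta^2>\xi(1-\xi)$. This gives $\sqrt2|\eta|\ge D$ for $\xi\ge1/2$, and $\sqrt2|\eta|\ge|c|$ for $\xi<1/2$. In both situations (28) follows from
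$$\operatorname{Re}p\ge\frac{|\operatorname{Im}(p^2)|}{2|p|}=\frac{|\eta|}{2|c|^{3/2}|1-c|^{1/2}}.$$

**Example 12** (matrix scaling). Let $S$ be a symmetric nonnegative matrix. Suppose that $(\hat v_iS_{ij}\hat v_j)$ is doubly stochastic for some positive vector $\hat v$, and that a bound $\Lambda\ge\sum_i\hat v_i$ is known. A nonsymmetric square matrix $W$ is handled by taking $S=\begin{pmatrix}0&W\\W^{\mathsf T}&0\end{pmatrix}$.

Take $a=0$ and $p=\varepsilon/\Lambda$ in (23), where $0<\varepsilon\le1/10$. The iterates are real, and $v=1/y^*$ satisfies $v_i(Sv)_i=1-pv_i$. The vector $\ln\hat v$ minimizes the convex function

$$E(t)=\tfrac12\sum_{i,j}S_{ij}e^{t_i+t_j}-\sum_it_i,$$

and $\ln v$ minimizes $E(t)+p\sum_ie^{t_i}$. Comparing the two minima gives $\sum_iv_i\le\Lambda$. So the row sums of $(v_iS_{ij}v_j)$ lie in $[1-\varepsilon,1]$.

By (24) and (25), a scaling with all row and column sums within $3\varepsilon$ of one is obtained from

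$$15\ln\frac{6\|S\|^{1/2}\Lambda}{\varepsilon}+\log_2\log_{10}\frac1\varepsilon+O(1)$$

linear solves. Here the logarithms of the size of the scaling and of $1/\varepsilon$ are added. In the iteration bound for the box-constrained Newton method of [8], they are multiplied.

## REFERENCES

[1] Adler, R.L., Dedieu, J.-P., Margulies, J.Y., Martens, M. and Shub, M., *Newton's method on Riemannian manifolds and a geometric model for the human spine*, IMA J. Numer. Anal., **22**, pp. 359–390, 2002.

[2] Ajanki, O., Erdős, L. and Krüger, T., *Quadratic vector equations on complex upper half-plane*, Mem. Amer. Math. Soc., **261**, no. 1261, 2019.

[3] Argyros, I.K., *Newton's method and regularly smooth operators*, Rev. Anal. Numér. Théor. Approx., **40**, no. 1, pp. 3–13, 2011.

[4] Beardon, A.F., *The Schwarz–Pick lemma for derivatives*, Proc. Amer. Math. Soc., **125**, pp. 3255–3256, 1997.

[5] Bohr, H., *A theorem concerning power series*, Proc. London Math. Soc. (2), **13**, pp. 1–5, 1914.

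[6] Chandrasekhar, S., *Radiative transfer*, Dover, New York, 1960.

[7] Chhaibi, R., Daouda, T. and Kahn, E., *Free probability for predicting the performance of feed-forward fully connected neural networks*, Adv. Neural Inf. Process. Syst., **35**, 2022.

[8] Cohen, M.B., Mądry, A., Tsipras, D. and Vladu, A., *Matrix scaling and balancing via box constrained Newton's method and interior point methods*, Proc. 58th IEEE FOCS, pp. 902–913, 2017.

[9] Earle, C.J. and Hamilton, R.S., *A fixed point theorem for holomorphic mappings*, Proc. Sympos. Pure Math., **16**, pp. 61–65, 1970.

[10] Etessami, K., Stewart, A. and Yannakakis, M., *A polynomial time algorithm for computing extinction probabilities of multitype branching processes*, SIAM J. Comput., **46**, pp. 1515–1553, 2017.

[11] Galperin, A. and Waksman, Z., *Regular smoothness and Newton's method*, Numer. Funct. Anal. Optim., **15**, pp. 813–858, 1994.

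[12] Helton, J.W., Rashidi Far, R. and Speicher, R., *Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints*, Int. Math. Res. Not., art. rnm086, 2007.

[13] Jang, U. and Ryu, E.K., *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947, 2026.

[14] Kantorovich, L.V. and Akilov, G.P., *Functional analysis*, 2nd ed., Pergamon Press, Oxford, 1982.

[15] Kelley, C.T., *Solution of the Chandrasekhar H-equation by Newton's method*, J. Math. Phys., **21**, pp. 1625–1628, 1980.

[16] Meyer, P.-A., *Probability and potentials*, Blaisdell, Waltham, 1966.

[17] Mullikin, T.W., *Some probability distributions for neutron transport in a half-space*, J. Appl. Probab., **5**, pp. 357–374, 1968.

[18] Nemirovsky, A.S. and Yudin, D.B., *Problem complexity and method efficiency in optimization*, Wiley, New York, 1983.

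[19] Nesterov, Yu. and Nemirovskii, A., *Interior-point polynomial algorithms in convex programming*, SIAM, Philadelphia, 1994.

[20] Shub, M., *Complexity of Bezout's theorem VI: geodesics in the condition (number) metric*, Found. Comput. Math., **9**, pp. 171–178, 2009.

[21] Smale, S., *Newton's method estimates from data at one point*, in: The merging of disciplines: new directions in pure, applied, and computational mathematics, Springer, New York, pp. 185–196, 1986.
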